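# SHARP ASYMPTOTIC REGULARITY OF PROXIMAL ITERATIONS WITH PERTURBED MAPPINGS IN ARBITRARY BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** L. C. Ceng and H. K. Xu [Taiwanese J. Math. 11 (2007) 661–682] combined the resolvents $J_r$ of an m-accretive operator $A$ with explicit steps along a perturbed mapping, in Banach spaces with a special geometry. We study the underlying forward–backward iteration $x_n=J_{r_n}(x_{n-1}-r_nBx_{n-1})$, where $B=\mu(I-T)$, $T$ is nonexpansive, $\mu\ge0$, $r_n>0$ and $\mu r_n\le1$. We prove that in every real Banach space, for every zero $z$ of $A+B$,
$$\frac{\|x_{n-1}-x_n\|}{r_n}\le\frac{4\|x_0-z\|}{\big(\sum_{k\le n}r_k^2(1-\mu r_k)\big)^{1/2}}.$$
For $\mu=0$ this is, up to the constant, the Hilbert space estimate of Brezis and Lions. We determine the best bound for every sequence of steps and show that it is attained in $\ell^\infty$. When $\limsup\mu r_n<1$, the condition $\sum r_n^2=\infty$ is necessary and sufficient for the left side to tend to zero on all solvable problems. Under geometric assumptions on the space, we deduce weak convergence of the iteration and strong convergence of its hybrid viscosity version.

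*Mathematics Subject Classification*: 47H06, 47H09, 47J25.

*Key words and phrases*: m-Accretive operator, Perturbed mapping, Proximal point algorithm, Forward–backward splitting, Asymptotic regularity, Hybrid viscosity approximation.

## 1. INTRODUCTION

Let $X$ be a real Banach space. An operator $A:D(A)\subset X\to2^X$ is accretive if
$$c\|x-y\|\le\|c(x-y)+x'-y'\|\qquad(c>0,\ x'\in Ax,\ y'\in Ay).\tag{1.1}$$
By Kato [14], this agrees with the usual definition through the duality map. The operator is m-accretive if, in addition, $I+rA$ is onto for all $r>0$. Its resolvents $J_r=(I+rA)^{-1}$ are then nonexpansive mappings on $X$. We write $\mathrm N(A)=A^{-1}(0)$.

The proximal point algorithm is $x_n=J_{r_n}x_{n-1}$. Brezis and Lions [4] proved that if $X$ is a Hilbert space and $z\in\mathrm N(A)$, then
$$\frac{\|x_{n-1}-x_n\|}{r_n}\le\frac{\|x_0-z\|}{(r_1^2+\dots+r_n^2)^{1/2}},\tag{1.2}$$
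and that $\{x_n\}$ converges weakly to a zero when $\sum r_n^2=\infty$. See [8] for recent refinements in Hilbert space.

Bruck and Reich [6] and Reich [17] carried the method to uniformly convex spaces. There one assumes either that the steps are bounded away from zero, or that the modulus of convexity has power type $p$ and $\sum r_n^p=\infty$. In $L^p$ with $p>2$, this asks more than the Hilbert space condition. It says nothing in $L^1$ or $C(K)$, where many accretive differential operators act. For a constant step, Reich and Shafrir [18] obtained asymptotic regularity in all Banach spaces.

Ceng and Xu [7] introduced the hybrid viscosity method
$$y_{n+1}=\alpha_n(u+f(y_n))+(1-\alpha_n)\big[J_{r_n}y_n-\lambda_nF(J_{r_n}y_n)\big].\tag{1.3}$$
Here $f$ is a contraction, and the assumptions on the perturbed mapping $F$ make $I-F$ nonexpansive [7, Proposition 2.1]. Their convergence theorems for (1.3) require a weakly continuous duality map, $\inf r_n>0$, parameters of bounded variation, and $\lambda_n/\alpha_n\to0$. Variation conditions also underlie the rates in [11]. Aoyama and Toyoda [1] avoided them for the Halpern-type method by using uniform convexity.

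These results draw asymptotic regularity either from the convexity of the norm or from restrictions on how the parameters vary. In this paper we show that the resolvent steps produce it by themselves, even when the perturbation is of the same order as the step.

Put $\alpha_n=0$ and $\lambda_n=\mu r_{n+1}$ in (1.3), and let $T=I-F$. Then $x_n=J_{r_n}y_n$ satisfies
$$x_n=J_{r_n}(x_{n-1}-r_nBx_{n-1}),\qquad B=\mu(I-T),\qquad n\ge1.\tag{1.4}$$
This is forward–backward splitting for $0\in Ax+Bx$. In Hilbert space, the operators $B$ of this form with $T$ nonexpansive are exactly the cocoercive ones. López, Martín-Márquez, Wang and Xu [16] studied this splitting in uniformly convex, $q$-uniformly smooth spaces.

Let $T$ be nonexpansive and $\mu r_n\le1$. Our main result, Theorem 3.1, states that in every Banach space
$$\frac{\|x_{n-1}-x_n\|}{r_n}\le\|w\|+2\kappa_n\|x_0-z\|\qquad\text{whenever }w\in(A+B)z.\tag{1.5}$$
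The number $\kappa_n$ depends only on $\mu,r_1,\dots,r_n$, and it is at most $2\big(\sum_{k\le n}r_k^2(1-\mu r_k)\big)^{-1/2}$. For $\mu=0$ we compute it in closed form. It follows that (1.2) holds in every Banach space with an extra factor 2.

Section 4 shows that, for each sequence of steps, a single problem in $\ell^\infty$ gives equality in (1.5) for all $n$. It also shows that, when $\limsup\mu r_n<1$, the steps that give asymptotic regularity in all Banach spaces are exactly those that do so in the Euclidean plane. Section 5 treats convergence of the iterates, which needs further hypotheses.

The proofs use several earlier ideas. The two-index recursion for distances is due to Kobayashi [15] for resolvents, and to Contreras and Peypouquet [10] for forward–backward steps. They used it to compare discretizations of an evolution equation. We solve it with the boundary value zero on the diagonal.

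For the explicit Krasnoselskii–Mann iteration, asymptotic regularity in all Banach spaces is due to Ishikawa [12]. Its rate was found by Baillon and Bruck [2] and, through random walks, by Cominetti, Soto and Vaisman [9]. Our extremal example adapts a construction of Bravo and Cominetti [3] for that iteration.

## 2. PRELIMINARIES

A gauge is a continuous strictly increasing function $\varphi$ from $[0,\infty)$ onto itself. Put $\Phi(t)=\int_0^t\varphi$. The duality map $J_\varphi$ is the subdifferential of $\Phi(\|\cdot\|)$. It is called weakly continuous if it is single-valued and sequentially weak-to-weak* continuous. In a uniformly smooth space we take $\varphi(t)=t$; then $J_\varphi=J$ is uniformly continuous on bounded sets.

The following four known lemmas are needed only in Section 5.

**Lemma 2.1.** *Let $s_n\ge0$ satisfy $s_n\le(1-\gamma_n)s_{n-1}+\gamma_n\delta_n$, where $\gamma_n\in[0,1]$, $\sum\gamma_n=\infty$ and $\limsup\delta_n\le0$. Then $s_n\to0$.*

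**Lemma 2.2.** (i) *If $J_\varphi$ is single-valued, then $\Phi(\|x+y\|)\le\Phi(\|x\|)+\langle y,J_\varphi(x+y)\rangle$.*

(ii) *If $J_\varphi$ is weakly continuous and $x_n\rightharpoonup x$, then for every $y$,*
$$\limsup\Phi(\|x_n-y\|)=\limsup\Phi(\|x_n-x\|)+\Phi(\|x-y\|).$$

**Lemma 2.3.** *Let $X$ be uniformly smooth, or reflexive with a weakly continuous duality map. Let $W:X\to X$ be nonexpansive with a fixed point, and let $g:X\to X$ be a contraction. Then the solution of $z_t=tg(z_t)+(1-t)Wz_t$ converges strongly to a fixed point of $W$ as $t\to0^+$.*

**Lemma 2.4.** *Let $X$ be uniformly convex.*

(i) *If $W:X\to X$ is nonexpansive, $x_n\rightharpoonup x$ and $x_n-Wx_n\to0$, then $Wx=x$.*

(ii) *Suppose that the norm is Fréchet differentiable and $x_n=T_nx_{n-1}$, with each $T_n:X\to X$ nonexpansive. Then $\lim\langle x_n,J(p-q)\rangle$ exists for all common fixed points $p,q$ of the $T_n$.*

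Lemmas 2.1 and 2.2 are recalled in [7, Section 2]. Lemma 2.3 is contained in [7, Theorems 3.1 and 3.2]; see also [19]. The two parts of Lemma 2.4 are due to Browder [5] and Reich [17].

From now on, $A$ is m-accretive, $T:X\to X$ is nonexpansive, $\mu\ge0$ and $B=\mu(I-T)$. A step $r$ is *admissible* if $r>0$ and $\mu r\le1$. For such $r$ put $G_r=J_r(I-rB)$.

**Proposition 2.1.** *Let $X$ be any Banach space, and let $r,s$ be admissible.*

(i) *$G_r$ is nonexpansive. If $w\in(A+B)z$, then $\|G_rx-z\|\le\|x-z\|+r\|w\|$.*

(ii) *With $a=1/r-\mu$ and $b=1/s-\mu$,*
$$(a+b+\mu)\|G_rx-G_sy\|\le a\|x-G_sy\|+b\|G_rx-y\|+\mu\|x-y\|.$$

(iii) *$W=(I+A+B)^{-1}$ is a nonexpansive mapping on $X$ with fixed point set $\mathrm N(A+B)$, and*
$$\|G_rx-WG_rx\|\le\|x-G_rx\|/r.$$

*Proof.* (i) The mapping $I-rB=(1-\mu r)I+\mu rT$ is nonexpansive, and $z=J_r(z-rBz+rw)$.

(ii) Let $p=G_rx$, $q=G_sy$ and $c=a+b+\mu>0$. Then
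$$p'=ax+\mu Tx-(a+\mu)p\in Ap,\qquad q'=by+\mu Ty-(b+\mu)q\in Aq.$$
Subtraction gives
$$c(p-q)+p'-q'=a(x-q)+b(p-y)+\mu(Tx-Ty).\tag{2.1}$$
Since $a,b\ge0$, the assertion follows from (1.1).

(iii) The inclusion $x\in z+Az+Bz$ is equivalent to
$$z=J_{1/(1+\mu)}\Big(\frac{x+\mu Tz}{1+\mu}\Big).$$
The right side is a contraction in $z$, so $W$ is well defined. The same formula gives $(1+\mu)\|Wx-Wy\|\le\|x-y\|+\mu\|Wx-Wy\|$, so $W$ is nonexpansive. Its fixed points are clearly the zeros of $A+B$.

Now let $p=G_rx$, $v=(x-p)/r$ and $z=Wp$. Then $v-Bx\in Ap$ and $p-z-Bz\in Az$. By (1.1) with $c=1+\mu$,
$$
\begin{aligned}
(1+\mu)\|p-z\|&\le\|(1-\mu r)v+\mu(Tx-Tz)\|\\
&\le(1-\mu r)\|v\|+\mu\big(r\|v\|+\|p-z\|\big).
\end{aligned}
$$
Hence $\|p-z\|\le\|v\|$. ■

## 3. ASYMPTOTIC REGULARITY IN ARBITRARY BANACH SPACES

Let $\{r_n\}$ be admissible steps, and let $x_n=G_{r_n}x_{n-1}$ be the sequence (1.4). Set $\sigma_0=\tau_0=0$ and
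$$v_n=\frac{x_{n-1}-x_n}{r_n},\qquad q_n=\frac1{r_n}-\mu,\qquad\sigma_n=\sum_{k=1}^nr_k,\qquad\tau_n=\sum_{k=1}^nr_k^2(1-\mu r_k).$$

For a function $U(n,m)$ of integers $0\le m\le n$, and for $n>m\ge1$, define
$$
\begin{aligned}
\mathcal LU(n,m)={}&q_n[U(n-1,m)-U(n,m)]+q_m[U(n,m-1)-U(n,m)]\\
&+\mu[U(n-1,m-1)-U(n,m)].
\end{aligned}
$$
The three coefficients are nonnegative and have a positive sum. Hence the conditions
$$d(n,n)=0\ \ (n\ge0),\qquad d(n,0)=1\ \ (n\ge1),\qquad\mathcal Ld=0\tag{3.1}$$
determine $d$ recursively, and $0\le d\le1$. We put
$$\kappa_n=d(n,n-1)/r_n.$$

**Lemma 3.1.** *Suppose that at each pair $0\le m\le n\le N$, either $U(n,m)\ge V(n,m)$, or $n>m\ge1$ and $\mathcal LU(n,m)\le\mathcal LV(n,m)$. Then $U\ge V$ at all these pairs.*

*Proof.* Use induction on $n+m$. In the second alternative, $(U-V)(n,m)$ is at least a convex combination of the values of $U-V$ at three earlier pairs. ■

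The following theorem is our main result.

**Theorem 3.1.** *Let $X$ be any real Banach space, $A$ an m-accretive operator in $X$, $T:X\to X$ nonexpansive, $\mu\ge0$ and $B=\mu(I-T)$. Let $\{x_n\}$ be generated by (1.4) with admissible steps. Then:*

(I) *For every $z\in D(A)$, $w\in(A+B)z$ and $n\ge1$,*
$$\|v_n\|\le\|w\|+2\kappa_n\|x_0-z\|.$$

(II) *$\kappa_n\le2/\sqrt{\tau_n}$ whenever $\tau_n>0$.*

(III) *If $\mu=0$, then*
$$\kappa_n=\frac2\pi\int_0^\infty\frac{d\xi}{\prod_{k=1}^n(1+r_k^2\xi^2)},\qquad\frac1{\sqrt{\pi\tau_n}}\le\kappa_n\le\frac1{\sqrt{\tau_n}}.$$

(IV) *If $\tau_n\to\infty$, then $\|v_n\|$ converges to the distance from $0$ to the range of $A+B$, whether or not $A+B$ has a zero.*

*Proof.* Put $\Delta(n,m)=\sigma_n-\sigma_m$. Since $(q_k+\mu)r_k=1$,
$$\mathcal L\Delta(n,m)=-(q_n+\mu)r_n+(q_m+\mu)r_m=0.\tag{3.2}$$

(I) Let
$$V(n,m)=\|x_n-x_m\|,\qquad U=\|w\|\Delta+2\|x_0-z\|\,d.$$
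Proposition 2.1(ii) says that $\mathcal LV\ge0$, while $\mathcal LU=0$. Both functions vanish on the diagonal. By Proposition 2.1(i), $\|x_n-z\|\le\|x_0-z\|+\sigma_n\|w\|$, so $V(n,0)\le U(n,0)$. Lemma 3.1 gives $V\le U$. Take $m=n-1$ and divide by $r_n$.

(II) Fix $N$ with $a:=\sqrt{\tau_N}>0$. Define a concave $C^1$ function on $[0,\infty)$ by
$$h(s)=\frac{2s}a-\frac{s^2}{a^2}\quad(s\le a),\qquad h(s)=1\quad(s\ge a).$$
For $0\le m\le n\le N$, let
$$U(n,m)=h(\Delta(n,m))+\frac{\tau_N-\tau_n}{a^2}.$$
We check the hypothesis of Lemma 3.1 with $V=d$, writing $\Delta=\Delta(n,m)$.

*Case 1: $m=n$ or $\Delta\ge a$.* Then $U\ge0=d$ or $U\ge1\ge d$, respectively.

*Case 2: $n>m=0$ and $\Delta<a$.* Then $h(\sigma_n)\ge\sigma_n^2/a^2\ge\tau_n/a^2$, so $U\ge\tau_N/a^2=1$.

*Case 3: $n>m\ge1$ and $\Delta<a$.* Both $\Delta-r_n$ and $\Delta$ lie in $[0,a]$. Therefore
$$h(\Delta-r_n)-h(\Delta)=-r_nh'(\Delta)-r_n^2/a^2.$$
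By concavity, the other two increments of $h$ are at most their linear parts. With (3.2), this gives
$$\mathcal L(h\circ\Delta)(n,m)\le-q_nr_n^2/a^2.$$
On the other hand, $\mathcal L$ applied to the second term of $U$ equals
$$(q_n+\mu)\,r_n^2(1-\mu r_n)/a^2=q_nr_n^2/a^2.$$
Hence $\mathcal LU(n,m)\le0=\mathcal Ld(n,m)$.

Lemma 3.1 now yields $d(N,N-1)\le h(r_N)\le2r_N/a$, which proves (II).

(III) Let $\chi_0=1$ and $\chi_n(\xi)=\prod_{k\le n}(1-ir_k\xi)^{-1}$. Then
$$\chi_{n-1}-\chi_n=-ir_n\xi\chi_n.\tag{3.3}$$
For $0\le m\le n$, consider the absolutely convergent integral
$$e(n,m)=\frac2\pi\int_0^\infty\operatorname{Im}\big(\chi_n(\xi)\overline{\chi_m(\xi)}\big)\frac{d\xi}\xi.$$
Clearly $e(n,n)=0$. Since $\mu=0$, (3.3) gives
$$\mathcal L(\chi_n\overline{\chi_m})=(-i\xi+i\xi)\chi_n\overline{\chi_m}=0,$$
so $\mathcal Le=0$. Direct integration gives $e(1,0)=1$. For $n\ge2$,
$$e(n,0)-e(n-1,0)=\frac{r_n}\pi\int_{-\infty}^\infty\chi_n(\xi)\,d\xi=0,$$
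because $\chi_n$ has no pole in the closed upper half-plane and is $O(|\xi|^{-2})$. Thus $e$ satisfies (3.1), and $e=d$.

By (3.3), $\operatorname{Im}(\chi_n\overline{\chi_{n-1}})=r_n\xi|\chi_n|^2$, which proves the formula for $\kappa_n$. The two bounds follow by integration from
$$1+\tau_n\xi^2\le\prod_{k\le n}(1+r_k^2\xi^2)\le\exp(\tau_n\xi^2).$$

(IV) Let $\delta$ be the distance in question. Parts (I) and (II) give $\limsup\|v_n\|\le\delta$. Conversely, $x_n-Wx_n\in(A+B)Wx_n$. Proposition 2.1(iii) therefore gives
$$\delta\le\|x_n-Wx_n\|\le\|v_n\|.\tag{3.4}$$
This completes the proof. ■

**Remark 3.1.** Part (I) uses only the accretivity of $A$ and the existence of the iterates. It therefore applies to $A=R^{-1}-I$, where $R:X\to X$ is firmly nonexpansive. Taking $r_n=1$, we see that for $0\le\mu<1$ the iterates of $R\circ((1-\mu)I+\mu T)$ satisfy
$$\|x_{n-1}-x_n\|\le\frac{4\|x_0-z\|}{\sqrt{(1-\mu)n}}$$
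for every fixed point $z$ of that composition. There is no decay in general for $\mu=1$, as $R=I$, $T=-I$ shows.

## 4. EXTREMAL OPERATORS

We extend $d$ symmetrically by $d(m,n)=d(n,m)$.

**Lemma 4.1.** *Assume that $q_1,\dots,q_N>0$. Then $d$ is a metric on $\{0,\dots,N\}$, and its triangle inequality is strict for three distinct points. Moreover, for $1\le m<n\le N$,*
$$0\le d(n-1,m)+d(n,m-1)-d(n,m)<d(n-1,m-1).\tag{4.1}$$

*Proof.* Place one particle at each of the sites $0,\dots,N$. Take independent Poisson clocks: one of rate $q_k$ at each site $k\ge1$, and a common clock of rate $\mu$. A particle at a site $k\ge1$ moves to $k-1$ when the clock of that site or the common clock rings.

Let $\theta_k$ be the time at which the particle that started at $k$ reaches $0$. Particles that meet stay together. Hence, almost surely,
$$0=\theta_0<\theta_1\le\dots\le\theta_N<\infty.$$
Conditioning on the first move of a pair shows that $\mathbb P(\theta_n\ne\theta_m)$ satisfies (3.1). Thus
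$$d(n,m)=\mathbb P(\theta_n\ne\theta_m).$$

Every division of $\{1,\dots,N\}$ into consecutive blocks occurs with positive probability as the pattern of ties among the $\theta_k$. To see this, treat the blocks from the lowest upwards. For a block with largest element $l$, let the clocks $l,l-1,\dots,1$ ring in this order, with no other rings.

In particular, all the $\theta_k$ are distinct with positive probability. Hence $d$ is a metric with strict triangle inequalities. The first inequality in (4.1) holds because $d(n,m-1)\ge d(n,m)$. The second follows from
$$
\begin{aligned}
&d(n,m)+d(n-1,m-1)-d(n-1,m)-d(n,m-1)\\
&\qquad=\mathbb P(\theta_{m-1}<\theta_m=\theta_{n-1}<\theta_n)>0.\qquad■
\end{aligned}
$$

For $\mu=0$, two particles move independently until they meet. The identity $d=e$ in Section 3 is then a Fourier form of the coincidence formula of Karlin and McGregor [13].

**Theorem 4.1.** *Let $\mu\ge0$ and let $\{r_n\}$ be any sequence of admissible steps. There are an m-accretive operator $A$ in $\ell^\infty$, a nonexpansive mapping $T:\ell^\infty\to\ell^\infty$ and a point $x_0\ne0$ such that $0\in\mathrm N(A+B)$ and*
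$$\|v_n\|=2\kappa_n\|x_0\|\qquad\text{for all }n\ge1.$$

*Proof.* Fix $N$, and assume first that $q_1,\dots,q_N>0$.

*Step 1: coordinate functions.* For $\rho<1$ close to $1$, put $D(i,j)=\rho^{i+j}d(i,j)$. This is still a metric with strict triangle inequalities, and $D\le\rho$.

For each pair $0\le m<n\le N$, we construct a function $\psi=\psi^{nm}$ on $\{0,\dots,N\}$ such that
$$\psi_n-\psi_m=D(n,m),\qquad|\psi_i-\psi_j|<D(i,j)\quad(i\ne j,\ \{i,j\}\ne\{n,m\}).\tag{4.2}$$
If $m\ge1$, we also require
$$\psi_{n-1}-\psi_m=\rho D(n-1,m),\qquad\psi_n-\psi_{m-1}=\rho D(n,m-1).\tag{4.3}$$

Start with $\psi_m=0$. The equalities determine $\psi$ on $\{m-1,m,n-1,n\}$, or on $\{0,n\}$ if $m=0$. They are consistent when $n-1=m$.

We check the required strict inequalities on this set. For $\{n-1,m\}$ and $\{n,m-1\}$, they follow from $\rho<1$. For the remaining pairs they hold at $\rho=1$, and hence for $\rho$ close to $1$. Indeed, for $\{n,n-1\}$ and $\{m,m-1\}$ they are strict triangle inequalities, and for $\{n-1,m-1\}$ the inequality is (4.1).

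Now add the other indices $k$ one at a time. The open intervals $(\psi_i-D(k,i),\psi_i+D(k,i))$, taken over the indices $i$ already treated, have a common point. This is because
$$\psi_i-\psi_j\le D(i,j)<D(k,i)+D(k,j).$$
Choose such a point as $\psi_k$. Finally, add a constant to $\psi$ so that $|\psi_k|<1/2$ for all $k$. This is possible since $D\le\rho<1$.

*Step 2: the operators.* Give the maximum norm to the finite-dimensional space whose coordinates are the pairs $(n,m)$ above and one extra symbol $*$. For $0\le k\le N$, define vectors $x_k$ and $t_k$ by
$$x_k(*)=t_k(*)=\tfrac12,\qquad x_k(n,m)=\psi^{nm}_k,$$
$$t_k(n,0)=0,\qquad t_k(n,m)=D(k,m-1)-\tfrac12\quad(m\ge1).$$
Then $\|x_k\|=1/2$, and this norm is attained only at $*$. By (4.2), $\|x_n-x_m\|=D(n,m)$ for $n>m$, and this norm is attained only at $(n,m)$.

The assignment $0\mapsto0$, $x_k\mapsto t_k$ is nonexpansive. Real 1-Lipschitz functions extend from any subset of a metric space. Extending each coordinate, we obtain a nonexpansive mapping $T$ of the whole space.

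For $1\le n\le N$, put
$$a_n=q_nx_{n-1}+\mu t_{n-1}-(q_n+\mu)x_n.$$
Then $a_n(*)=0$. Let $n>m\ge1$ and $c=q_n+q_m+\mu$. Evaluate the algebraic identity (2.1) at the coordinate $(n,m)$. By (4.3) and (3.1),
$$
\begin{aligned}
cD(n,m)+(a_n-a_m)(n,m)&=q_n\rho D(n-1,m)+q_m\rho D(n,m-1)+\mu D(n-1,m-1)\\
&\ge\rho^{n+m}c\,d(n,m)=cD(n,m).
\end{aligned}
$$
Thus $(a_n-a_m)(n,m)\ge0$.

Each of the norms $\|x_n\|$ and $\|x_n-x_m\|$ is attained at only one coordinate. It follows that the assignment $0\mapsto0$, $x_n\mapsto x_n-\varepsilon a_n$ $(1\le n\le N)$ is nonexpansive for small $\varepsilon>0$. Extend it to a nonexpansive mapping $S$ of the whole space, and let $A=(I-S)/\varepsilon$. This operator is m-accretive, $A0=0$ and $Ax_n=a_n$.

Since $x_n+r_na_n=x_{n-1}-r_nBx_{n-1}$, the points $x_0,\dots,x_N$ satisfy (1.4). Moreover,
$$\|x_0\|=\tfrac12,\qquad\|v_N\|=D(N,N-1)/r_N=\rho^{2N-1}\kappa_N.$$
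So $\|v_N\|$ can be made arbitrarily close to $\kappa_N$.

*Step 3: the general case.* If some $q_k$ vanishes, then $\mu>0$. Apply the construction with $\mu'<\mu$ close to $\mu$. The number $\kappa_N$ depends continuously on $\mu$. Also, $\mu'(I-T')=\mu(I-T)$ for the nonexpansive mapping $T=(1-\mu'/\mu)I+(\mu'/\mu)T'$. Hence the conclusion of Step 2 holds for all admissible steps.

Choose countably many such examples $(X_j,A_j,T_j,x_0^j)$ so that $\sup_j\|v_N^j\|\ge\kappa_N$ for every $N$. The $\ell^\infty$-sum of the spaces $X_j$ is $\ell^\infty$. Define $T$ and $A$ componentwise, with $D(A)$ consisting of those $(x^j)$ for which $(A_jx^j)$ is bounded. The resolvents of the $A_j$ are nonexpansive and fix $0$, so $A$ is m-accretive.

For $x_0=(x_0^j)$ we have $\|x_0\|=1/2$ and $\|v_N\|\ge\kappa_N$ for every $N$. Theorem 3.1(I) gives the reverse inequality. ■

**Corollary 4.1.** *For $\mu\ge0$ and admissible steps $\{r_n\}$, the following are equivalent:*

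(i) *$v_n\to0$ in every Banach space, for every starting point and all $A,T$ with $\mathrm N(A+B)\ne\emptyset$;*

(ii) *$\kappa_n\to0$.*

*If $\limsup\mu r_n<1$, they are also equivalent to each of:*

(iii) *statement (i) holds in the Euclidean plane;*

(iv) *$\sum r_n^2=\infty$.*

*Proof.* Theorems 3.1 and 4.1 give the equivalence of (i) and (ii). Clearly (i) implies (iii).

In the plane $\mathbb C$, take $T=I$, $Ax=ix$ and $x_0=1$. The only zero is $0$, and
$$|v_n|=|x_n|=\prod_{k\le n}(1+r_k^2)^{-1/2}.$$
So (iii) implies (iv). Finally, (iv) and $\limsup\mu r_n<1$ give $\tau_n\to\infty$. Then (ii) follows from Theorem 3.1(II). ■

## 5. ZEROS OF PERTURBED m-ACCRETIVE OPERATORS

In this section we assume that $Z:=\mathrm N(A+B)\ne\emptyset$. Apply Theorem 3.1 and (3.4) to the iteration (1.4) started at $x_m$. This gives
$$\|x_n-Wx_n\|\le\frac{4\operatorname{dist}(x_m,Z)}{\sqrt{\tau_n-\tau_m}}\qquad(\tau_n>\tau_m).\tag{5.1}$$

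**Theorem 5.1.** *Let $Z\ne\emptyset$, and let $\{x_n\}$ be generated by (1.4) with admissible steps satisfying $\sum r_n^2(1-\mu r_n)=\infty$. Then:*

(I) *$\{x_n\}$ converges weakly to a point of $Z$ if $X$ is reflexive with a weakly continuous duality map, or uniformly convex with a Fréchet differentiable norm.*

(II) *In any Banach space, $\{x_n\}$ converges strongly to a point of $Z$ if $W$ maps bounded sets to relatively compact sets.*

(III) *In any Banach space, suppose that $\operatorname{dist}(x,Z)\le K\|x-Wx\|$ for some $K>0$ and all $x$. Then $\{x_n\}$ converges strongly to a point of $Z$. Moreover, $\operatorname{dist}(x_n,Z)\le\frac12\operatorname{dist}(x_m,Z)$ whenever $\tau_n-\tau_m\ge64K^2$.*

*Proof.* For each $z\in Z$, the sequence $\|x_n-z\|$ is nonincreasing. By (5.1), $x_n-Wx_n\to0$.

(I) Suppose first that $J_\varphi$ is weakly continuous. If $x_{n_k}\rightharpoonup p$, then
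$$\limsup\Phi(\|x_{n_k}-Wp\|)\le\limsup\Phi(\|x_{n_k}-p\|).$$
Lemma 2.2(ii) gives $Wp=p$, that is, $p\in Z$.

For $z\in Z$, put $L(z)=\lim\Phi(\|x_n-z\|)$. If $p$ and $q$ are weak limit points, the same lemma gives
$$L(q)=L(p)+\Phi(\|p-q\|),\qquad L(p)=L(q)+\Phi(\|p-q\|).$$
Hence $p=q$.

In the uniformly convex case, all weak limit points lie in $Z$ by Lemma 2.4(i). For two of them, Lemma 2.4(ii) gives $\langle p-q,J(p-q)\rangle=0$, so again $p=q$. In both cases reflexivity yields weak convergence.

(II) A subsequence of $\{Wx_n\}$ converges. The corresponding subsequence of $\{x_n\}$ has the same limit $p$, and $p\in Z$. Since $\|x_n-p\|$ is nonincreasing, $x_n\to p$.

(III) The estimate follows from (5.1), and it shows that $\operatorname{dist}(x_n,Z)\to0$. For $k\ge n$ we have $\|x_k-x_n\|\le2\operatorname{dist}(x_n,Z)$. So the sequence is Cauchy, and its limit lies in the closed set $Z$. ■

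In particular, for an m-accretive operator with a zero in $L^p$, $1<p<\infty$, the proximal point algorithm converges weakly whenever $\sum r_n^2=\infty$. The example in Corollary 4.1 shows that this condition cannot be weakened in Theorem 5.1 when $\mu=0$.

Next we return to the hybrid viscosity method, with $G_{r_n}$ in place of $J_{r_n}$:
$$y_n=\alpha_n(u+f(y_{n-1}))+(1-\alpha_n)\big[G_{r_n}y_{n-1}-\lambda_nF(G_{r_n}y_{n-1})\big].\tag{5.2}$$
For $\mu=0$ this is (1.3), up to a shift of the index.

**Theorem 5.2.** *Let $X$ be uniformly smooth, or reflexive with a weakly continuous duality map. Let $Z\ne\emptyset$ and $u\in X$. Let $f:X\to X$ be a contraction, and let $F:X\to X$ be such that $I-F$ is nonexpansive. Assume that*

(i) *$\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$;*

(ii) *$r_n>0$, $\mu r_n<1$ and $\alpha_n/\big(r_n^2(1-\mu r_n)\big)\to0$;*

(iii) *$\lambda_n\in[0,1]$ and $\lambda_n/\alpha_n\to0$.*

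*Then the sequence generated by (5.2) converges strongly to a point of $Z$.*

*Proof.* Put $g=u+f$, and let $\beta<1$ be its contraction constant. Fix $p\in Z$. Since $I-\lambda_nF$ is nonexpansive,
$$\|y_n-p\|\le(1-(1-\beta)\alpha_n)\|y_{n-1}-p\|+\alpha_n\|g(p)-p\|+\lambda_n\|F(p)\|.$$
By (iii) and induction, $\{y_n\}$ is bounded. Hence there is a constant $M$ with
$$\|y_n-p\|\le M,\qquad\|y_n-G_{r_n}y_{n-1}\|\le M\alpha_n.$$

We first show that $y_n-Wy_n\to0$. Conditions (i) and (ii) give $\tau_n\to\infty$. Fix $H>0$. For large $n$, let $m=m(n)$ be the largest index with $\tau_n-\tau_m\ge H$. Then $m(n)\to\infty$ and $\tau_n-\tau_{m+1}<H$. Therefore
$$\sum_{k=m+1}^n\alpha_k\le\alpha_{m+1}+H\sup_{k>m}\frac{\alpha_k}{r_k^2(1-\mu r_k)}\longrightarrow0.$$

Let $y_n'=G_{r_n}\cdots G_{r_{m+1}}y_m$. By nonexpansiveness,
$$\|y_n-y_n'\|\le M\sum_{k=m+1}^n\alpha_k\longrightarrow0.$$
By (5.1), $\|y_n'-Wy_n'\|\le4M/\sqrt H$. Since $H$ is arbitrary, $y_n-Wy_n\to0$.

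Let $z_t\to q\in Z$ be the curve in Lemma 2.3. Put $b_t=g(z_t)-z_t$ and $b=g(q)-q$. We have $z_t-Wz_t=tb_t/(1-t)$, and $I-W$ is accretive. Thus, for each fixed $t$,
$$\frac t{1-t}\langle b_t,J_\varphi(y_n-z_t)\rangle\le\|y_n-Wy_n\|\,\varphi(\|y_n-z_t\|)\longrightarrow0.\tag{5.3}$$

As $t\to0^+$, we have $b_t\to b$ and
$$\sup_n|\langle b,J_\varphi(y_n-z_t)-J_\varphi(y_n-q)\rangle|\longrightarrow0.$$
In the uniformly smooth case, the latter follows from the uniform continuity of $J$. In the other case, a failure along some $t_k\to0$ and $n_k$ is ruled out by passing to a weakly convergent subsequence of $\{y_{n_k}\}$. Hence (5.3) gives
$$\limsup_{n\to\infty}\langle b,J_\varphi(y_n-q)\rangle\le0.\tag{5.4}$$

Finally, write
$$y_n-q=\big[\alpha_n(g(y_{n-1})-g(q))+(1-\alpha_n)(G_{r_n}y_{n-1}-q)\big]+\alpha_nb+e_n.$$
Here $\|e_n\|=o(\alpha_n)$ by (iii). The bracket has norm at most $(1-(1-\beta)\alpha_n)\|y_{n-1}-q\|$. Lemma 2.2(i) and the convexity of $\Phi$ give
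$$\Phi(\|y_n-q\|)\le(1-(1-\beta)\alpha_n)\Phi(\|y_{n-1}-q\|)+\alpha_n\langle b,J_\varphi(y_n-q)\rangle+o(\alpha_n).$$
By (5.4) and Lemma 2.1, $y_n\to q$. ■

**Remark 5.1.** For $\mu=0$ and $\inf r_n>0$, condition (ii) follows from (i). Thus the strong convergence in [7, Theorems 4.1 and 4.2] holds without the three bounded variation conditions and without the additional hypotheses involving $f$. Theorem 5.2 also allows the steps to tend to zero, for example $\alpha_n=1/(n+1)$ and $r_n=n^{-1/3}$.
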